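# Supremal tolerances in multiobjective linear programming: polynomial time for a fixed number of objectives and bounded degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an efficient solution of a linear program with $n$ variables and $s$ objectives. Its supremal tolerance measures how far the objective coefficients can move, independently and on prescribed scales, before efficiency is lost. Hladík and Sitarz obtain this number from up to $2^n$ fractional programs. Let $k$ be the number of active constraints minus their rank, so that $k=0$ at a non-degenerate vertex. We show that $O(s\,n^{s+k})$ explicit test directions determine all admissible tolerances. For rational data of size $L$, we compute the supremal tolerance exactly, and decide whether it is attained, in time $n^{s+k}\operatorname{poly}(L)$. For fixed $s$ and $k$ with $s+k\ge3$, time $O(n^{s+k-\varepsilon})$ is impossible under the Strong Exponential Time Hypothesis. We also characterize when a finite supremal tolerance is attained, a question left open by Hladík and Sitarz.

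**Keywords:** *Multiobjective linear programming, tolerance analysis, necessary efficiency, reverse convex programming, computational complexity.*

## 1 Introduction

Tolerance analysis asks how much many coefficients of a model can change at once without invalidating a given solution. It originates in the work of Wendell [16] on linear programming. For several objectives, it has been applied both to the weights of a scalarization [4] and to the objective coefficients themselves. We study the second setting, where Hladík [7] gave a lower bound on the best tolerance and Sitarz [14] gave an upper bound for additive perturbations.

The closest earlier work is that of Hladík and Sitarz [9]. Their main theorem expresses the supremal tolerance as the value of a nonconvex program, which they solve orthant by orthant. This takes up to $2^n$ generalized linear fractional programs, however few objectives there are. They also prove NP-hardness and ask for a characterization of the cases in which the supremum is a maximum.

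The associated decision problem is necessary efficiency for interval objectives, which goes back to Bitran [1]. Hladík [8] proved that it is co-NP-complete even for one objective. At a non-degenerate vertex, he showed that it is polynomial for one objective and co-NP-hard when the number of objectives is unrestricted. Further conditions for non-degenerate vertices appear in [5]. We know of no published polynomial bound for the general interval problem with two objectives, even at a non-degenerate vertex.

We replace the $2^n$ orthants by $O(s\,n^{s+k})$ test directions, where $s$ is the number of objectives and $k$ is the degeneracy of the solution. For rational data this leads to an exact algorithm, which is polynomial whenever $s+k$ is bounded. The solution need not be a vertex, and the perturbation scales may be any non-negative numbers. By the hardness results of [8], neither $s$ nor $k$ can be left unrestricted unless P = NP. We show that, under the Strong Exponential Time Hypothesis, the exponent of our algorithm is optimal up to an additive absolute constant.

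Two classical ideas enter the upper bound. One is Carathéodory's theorem. The other is to solve a reverse convex program by reversing its active constraints, which is due to Ueing [15]; see also Hillestad and Jacobsen [6] and Bunin [3]. The differentiability and regularity assumed in [3] can fail here, and we use a lexicographic rule instead.

Section 2 fixes the notation, and Section 3 proves the formula for the supremal tolerance. Section 3.1 gives the algorithm, Section 3.2 characterizes attainment, and Section 3.3 proves the lower bound. Examples follow in Section 4.

## 2 Preliminaries and problem statement

We write $[p]=\{1,\dots,p\}$ and denote the $i$th row of $A$ by $A_{i\bullet}$. Absolute values and inequalities are entrywise, and $x\gneqq y$ means $x\ge y$, $x\ne y$. We put $\min\emptyset=\inf\emptyset=\infty$ and $\max\emptyset=-\infty$.

Let $n\ge2$, $C\in\mathbb R^{s\times n}$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Throughout, $x^*$ is an efficient solution of

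$$\max Cx\quad\text{subject to}\quad Ax\le b. \tag{1}$$

That is, $x^*$ is feasible and no feasible $x$ has $Cx\gneqq Cx^*$.

Fix an $s\times n$ matrix $G\ge0$ of perturbation scales. A number $\delta\ge0$ is *admissible* if $x^*$ is efficient for every objective matrix $C'$ with $|C'-C|\le\delta G$. The admissible numbers form an interval containing $0$. Its supremum is the *supremal tolerance* $\delta^{\sup}$. If $\delta^{\sup}$ is finite and admissible, it is called the *maximal tolerance*.

Let $A^1$ consist of the rows of $A$ active at $x^*$, and let $K=\{d;\ A^1d\le0\}$ be the tangent cone. The *degeneracy* $k$ is the number of rows of $A^1$ minus its rank $r$. We put

$$t:=s+k.$$

**Lemma 1** ([9, Lemma 1]). *A number $\delta\ge0$ is inadmissible if and only if there is a solution $d$ to*

$$d\in K,\qquad Cd+\delta G|d|\gneqq0. \tag{2}$$

*Proof.* The point $x^*$ is inefficient for $C'$ exactly when $C'd\gneqq0$ for some $d\in K$. If $|C'-C|\le\delta G$, then $C'd\le Cd+\delta G|d|$. Equality holds for $C'=C+\delta G\operatorname{diag}(\operatorname{sgn}d)$. □

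For $d\in K$, let $\delta(d)$ be the infimum of those $\delta\ge0$ for which $d$ solves (2). Then $\delta^{\sup}=\inf_{d\in K}\delta(d)$. We have $\delta(d)=\infty$ if $G|d|=0$, or if $G_{i\bullet}|d|=0>C_{i\bullet}d$ for some $i$. Otherwise

$$\delta(d)=\max_{i:\ G_{i\bullet}|d|>0}\ \frac{-C_{i\bullet}d}{G_{i\bullet}|d|}, \tag{3}$$

and this value is non-negative because $x^*$ is efficient.

## 3 Main results

Split $A^1$ into $r$ linearly independent rows $A_B$ and the remaining $k$ rows $A^2$. Take vectors $h_j$ with $A_Bh_j=-e_j$ for $j\in[r]$. If $r<n$, add a basis of $\ker A_B$ and the negative of its sum. These $q\le n+1$ vectors generate the cone $\{d;\ A_Bd\le0\}$. Making them the columns of a matrix $H$, we obtain

$$K=\{Hu;\ u\ge0,\ A^2Hu\le0\}. \tag{4}$$

Define a map with $t$ components by

$$f(u,\delta):=\begin{pmatrix}CHu+\delta G|Hu|\\-A^2Hu\end{pmatrix}.$$

Let $g_i(u)$ be the coefficient of $\delta$ in $f_i$. Thus $g_i(u)=G_{i\bullet}|Hu|$ for $i\le s$, and $g_i=0$ for $i>s$. Put

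$$F(u,\delta):=\sum_{i=1}^s f_i(u,\delta),\qquad g(u):=\sum_{i=1}^s g_i(u).$$

For $\delta\ge0$, all these functions are convex and positively homogeneous in $u$, and non-decreasing in $\delta$. For $u\ge0$, the direction $Hu$ solves (2) if and only if

$$f(u,\delta)\ge0,\qquad F(u,\delta)>0. \tag{5}$$

Every solution $u\ge0$ of (5) has $g(u)>0$, since otherwise it would also solve (5) at $\delta=0$.

For $z\in\{\pm1\}^n$, put

$$M_z(\delta):=\begin{pmatrix}(C+\delta G\operatorname{diag}(z))H\\-A^2H\end{pmatrix}.$$

Then

$$M_z(\delta)u\le f(u,\delta),\quad\text{with equality if }\operatorname{diag}(z)Hu\ge0. \tag{6}$$

Sign vectors will occur only in proofs. The algorithm does not enumerate them.

Let $\mathcal J$ be the family of nonempty subsets of $[q]$ with at most $t$ elements. For $J\in\mathcal J$, let

$$\Delta_J:=\{u\in\mathbb R^q;\ u\ge0,\ 1^Tu=1,\ u_j=0\text{ for }j\notin J\}.$$

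The number $N$ of pairs $(J,S)$ with $J\in\mathcal J$ and $S\subseteq[t]$ satisfies

$$N\le2^t\sum_{j=1}^t\binom{n+1}{j}\le15\,n^t. \tag{7}$$

Indeed, for $n\le3$ the sum is at most $15$. For $n\ge4$ and $t>n+1$, the middle expression is at most $4^t$. In the remaining case it is at most $(2e(n+1)/t)^t\le(2.5e/t)^tn^t\le e^{2.5}n^t$.

**Lemma 2.** *A number $\delta\ge0$ is inadmissible if and only if (5) has a solution in $\Delta_J$ for some $J\in\mathcal J$.*

*Proof.* Sufficiency follows from Lemma 1. Conversely, if $\delta$ is inadmissible, then some $u\ge0$ solves (5). Choose $z$ giving equality in (6). By Carathéodory's theorem for cones, the nonzero vector $f(u,\delta)=M_z(\delta)u\in\mathbb R^t$ equals $M_z(\delta)u'$ for some $u'\gneqq0$ with at most $t$ nonzero entries. By (6), $f(u',\delta)\ge f(u,\delta)$. Hence $u'/(1^Tu')$ solves (5). □

The sets that remain to be examined,

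$$X(J,\delta):=\{u\in\Delta_J;\ f(u,\delta)\ge0\},$$

are in general not convex. Reversing the inequalities indexed by $S\subseteq[t]$ and dropping the others gives the convex polytope

$$R(J,S,\delta):=\{u\in\Delta_J;\ f_i(u,\delta)\le0\text{ for }i\in S\}.$$

We compare points lexicographically by the vector

$$\Phi(u,\delta):=\big(F(u,\delta),\,g(u),\,u_1,\dots,u_q\big).$$

On a nonempty compact set, $\Phi(\cdot,\delta)$ has a unique lexicographic minimizer and a unique lexicographic maximizer. When $R(J,S,\delta)$ is nonempty, we denote the **minimizer** over it by $u(J,S,\delta)$.

**Lemma 3.** *Let $\delta\ge0$, $J_0\in\mathcal J$ and $X(J_0,\delta)\ne\emptyset$. Let $\bar u$ be the lexicographic maximizer of $\Phi(\cdot,\delta)$ over $X(J_0,\delta)$. Put $J=\{j;\ \bar u_j>0\}$ and $S=\{i;\ f_i(\bar u,\delta)=0\}$. Then $\bar u=u(J,S,\delta)$.*

*Proof.* Clearly $\bar u\in R(J,S,\delta)$. Suppose that $v:=u(J,S,\delta)$ differs from $\bar u$. Then $\Phi(\bar u,\delta)-\Phi(v,\delta)$ is lexicographically positive.

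Put $\tilde u:=\bar u+\lambda(\bar u-v)$. For small $\lambda>0$ we have $\tilde u\in\Delta_J$, and $f_i(\tilde u,\delta)>0$ for $i\notin S$. Since $\bar u=(\tilde u+\lambda v)/(1+\lambda)$, every convex function $\psi$ satisfies

$$\psi(\tilde u)\ge\psi(\bar u)+\lambda\big(\psi(\bar u)-\psi(v)\big). \tag{8}$$

For $i\in S$ this gives $f_i(\tilde u,\delta)\ge0$, so $\tilde u\in X(J_0,\delta)$. Applying (8) to each component of $\Phi$, we obtain

$$\Phi(\tilde u,\delta)-\Phi(\bar u,\delta)\ge\lambda\big(\Phi(\bar u,\delta)-\Phi(v,\delta)\big).$$

A vector that is entrywise at least a lexicographically positive vector is itself lexicographically positive. This contradicts the choice of $\bar u$. □

We next identify the values of $\delta$ at which these minimizers are needed. For $J\in\mathcal J$, $S\subseteq[t]$ and $i\in S\cap[s]$, put

$$\tau(J,S,i):=\sup\Big(\{0\}\cup\{\delta\ge0;\ f_i(u,\delta)<0\text{ for some }u\in R(J,S,\delta)\}\Big).$$

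For each fixed $\delta$, the condition in this definition is a convex feasibility problem. Whenever $\tau=\tau(J,S,i)$ is finite and $R(J,S,\tau)$ is nonempty, form the vector $H\,u(J,S,\tau)$. Those of these vectors that lie in $K$ are the *test directions*. We denote their set by $D$.

**Theorem 1.** *The set $D$ has at most $15\,s\,n^{s+k}$ elements. A number $\delta\ge0$ is admissible if and only if no $d\in D$ satisfies $Cd+\delta G|d|\gneqq0$. In particular,*

$$\delta^{\sup}=\min_{d\in D}\delta(d). \tag{9}$$

*Proof.* The size bound follows from (7). Since $D\subseteq K$, no test direction solves (2) at an admissible $\delta$. It therefore suffices to assume $\delta^*:=\delta^{\sup}<\infty$ and to find one test direction that solves (2) at every inadmissible $\delta$.

*Step 1. There are $J_0\in\mathcal J$ and $u^0\in X(J_0,\delta^*)$ with $g(u^0)>0$. If $\delta^*$ is inadmissible, we may also require $F(u^0,\delta^*)>0$.*

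For inadmissible $\delta^*$, this follows from Lemma 2. Otherwise, take inadmissible numbers $\delta_\ell\downarrow\delta^*$ and corresponding solutions $u^\ell$ from Lemma 2. Rescale them so that $g(u^\ell)=1$. After passing to a subsequence, all $u^\ell$ lie in one cone

$$W=\{u\ge0;\ u_j=0\text{ for }j\notin J_0,\ A^2Hu\le0,\ \operatorname{diag}(z)Hu\ge0\},$$

and the vectors $y^\ell:=G|Hu^\ell|$ converge to some $y\ge0$ with $1^Ty=1$. The cone

$$\big\{(G\operatorname{diag}(z)Hu,\ CHu-w);\ u\in W,\ w\ge0\big\}$$

is polyhedral, hence closed. It contains each $(y^\ell,-\delta_\ell y^\ell)$, and so it contains $(y,-\delta^*y)$. Thus some $u\in W$ has $g(u)=1$ and $f(u,\delta^*)\ge0$. Take $u^0=u/(1^Tu)$.

*Step 2. Choice of the direction.*

Let $\bar u$, $J$, $S$ be as in Lemma 3 for $X(J_0,\delta^*)$. We claim that $g(\bar u)>0$. If $F(\bar u,\delta^*)>0$, this holds because $\bar u$ solves (5). Otherwise $F(\cdot,\delta^*)$ vanishes on $X(J_0,\delta^*)$, and then $g(\bar u)\ge g(u^0)>0$.

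Consequently $H\bar u$ solves (2) for all $\delta>\delta^*$. If $\delta^*$ is inadmissible, then $F(\bar u,\delta^*)\ge F(u^0,\delta^*)>0$, so $H\bar u$ solves (2) at $\delta^*$ too. By Lemma 3, $\bar u=u(J,S,\delta^*)$. It remains to find $i\in S\cap[s]$ with $\tau(J,S,i)=\delta^*$.

*Step 3. Identification of the threshold.*

Let $P:=\{i\in S;\ g_i(\bar u)>0\}\subseteq[s]$. We show that, for some $i\in P$, the function $f_i(\cdot,\delta^*)$ vanishes on all of $R(J,S,\delta^*)$.

Suppose not. By averaging, there is $v\in R(J,S,\delta^*)$ with $f_i(v,\delta^*)<0$ for all $i\in P$; if $P$ is empty, take $v=\bar u$. For small $\lambda>0$, the point $\tilde u=\bar u+\lambda(\bar u-v)$ lies in $\Delta_J$. By (8) and continuity,

$$f_i(\tilde u,\delta^*)>0\quad\text{for all }i\in P\cup([t]\setminus S).$$

This index set contains every $i$ with $g_i(\bar u)>0$, so it meets $[s]$.

For $i\in S\setminus P$ and $0\le\delta\le\delta^*$, we have $f_i(\bar u,\delta)=0$ and $f_i(v,\delta)\le0$. Hence $f_i(\tilde u,\delta)\ge0$ by (8). It follows that $\tilde u$ solves (5) at $\delta=\max\{0,\delta^*-\varepsilon\}$ for small $\varepsilon>0$. But this number is admissible, a contradiction.

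Fix an index $i\in P$ with the stated property. For $0\le\delta<\delta^*$, we have $\bar u\in R(J,S,\delta)$ and $f_i(\bar u,\delta)<0$. For $\delta\ge\delta^*$, every $u\in R(J,S,\delta)$ lies in $R(J,S,\delta^*)$, so $f_i(u,\delta)\ge f_i(u,\delta^*)=0$. Therefore $\tau(J,S,i)=\delta^*$ and $H\bar u\in D$. □

### 3.1 Exact computation

The supremal tolerance can be irrational for rational data (Example 2). By computing it exactly we mean either reporting that it is infinite, or giving its minimal polynomial and a rational interval that isolates it from the other roots. Below, $\operatorname{poly}$ denotes polynomials that do not depend on $s$ or $k$.

We use two standard facts about nonzero integer polynomials of degree at most $s$ whose coefficients have at most $\Lambda$ bits.

- **(A)** Let $\alpha,\alpha'$ be roots of such polynomials, and let $p$ be such a polynomial. Then each of $|\alpha|$, $|\alpha-\alpha'|$ and $|p(\alpha)|$ is either zero or lies between $2^{-\operatorname{poly}(s,\Lambda)}$ and $2^{\operatorname{poly}(s,\Lambda)}$, with explicit bounds. These are the Cauchy and Liouville estimates; see [2, Appendix A].
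- **(B)** The minimal polynomial of such a root can be computed in time $\operatorname{poly}(s,\Lambda)$ from an approximation with $\operatorname{poly}(s,\Lambda)$ correct bits [11].

**Theorem 2.** *Let $A,b,C,G,x^*$ be rational, of total encoding length $L$. Then $\delta^{\sup}$ is infinite or algebraic of degree at most $s$. In time $n^{s+k}\operatorname{poly}(L)$, one can compute it exactly and decide whether it is the maximal tolerance.*

*Proof.* Gaussian elimination gives $H$ in polynomial time. Multiplying $C$ and $G$ by a common positive number does not change the tolerances. After also scaling $H$ and $A^2$, we may assume that these four matrices are integral, of size $\operatorname{poly}(L)$. For $\delta\ge0$, put

$$\varphi(\delta):=\max\{F(u,\delta);\ u\in X(J,\delta),\ J\in\mathcal J\}.$$

This function is non-decreasing. It is upper semicontinuous, since the simplices are compact and $f$ is continuous. By Lemma 2, $\delta$ is admissible if and only if $\varphi(\delta)\le0$.

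*Evaluation at rational points.* By Lemma 3, $\varphi(\delta)$ is the largest value of $F(\cdot,\delta)$ at those points $u=u(J,S,\delta)$ that satisfy $f(u,\delta)\ge0$.

To find $u(J,S,\delta)$, introduce variables $y\in\mathbb R^n$ with $-y\le Hu\le y$. Substitute $y$ for $|Hu|$ in $\Phi$ and in the constraints of $R(J,S,\delta)$. Since $G\ge0$, lowering $y$ to $|Hu|$ preserves feasibility and increases no component of the objective. Thus the resulting lexicographic linear program yields $u(J,S,\delta)$ or detects that $R(J,S,\delta)$ is empty.

This program is solved by at most $t+2$ successive linear programs. Each optimal value is attained at a vertex of the initial polyhedron and so has polynomial size [13]. Hence $\varphi(\delta)$ can be evaluated in time $N$ times a polynomial in $L$ and the size of $\delta$.

*Algebraic structure.* By (6), $\varphi(\delta)$ is also the largest, over $J\in\mathcal J$ and $z\in\{\pm1\}^n$, of the values

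$$\max\ \sum_{i=1}^s w_i\quad\text{subject to}\quad M_z(\delta)u-w=0,\quad 1^Tu=1,\quad u,w\ge0,$$

where only the variables $u_j$ with $j\in J$ are present. Each of these programs has a bounded feasible set and $t+1$ linearly independent equations. If it is feasible, it therefore has an optimal basic solution.

Let $\beta$ range over all choices of $J$, $z$ and $t+1$ columns. By Cramer's rule there are integer polynomials $p^\beta,p^\beta_0,\dots,p^\beta_{t+1}$, where $p_0^\beta$ is the determinant of the chosen columns, such that

$$\varphi(\delta)=\max_\beta\left\{\frac{p^\beta(\delta)}{p_0^\beta(\delta)};\ p_0^\beta(\delta)\ne0,\ \frac{p_j^\beta(\delta)}{p_0^\beta(\delta)}\ge0\text{ for }j\in[t+1]\right\}. \tag{10}$$

The parameter $\delta$ occurs affinely and in only $s$ rows, so these polynomials have degree at most $s$. Expanding the determinants shows that their coefficients have $\operatorname{poly}(L)$ bits.

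For rational $\eta\ge0$, let $\theta(\eta):=\inf\{\delta\ge0;\ \varphi(\delta)>\eta\}$. By (10), whether $\varphi(\delta)>\eta$ depends only on the signs at $\delta$ of the polynomials $p_0^\beta,\dots,p_{t+1}^\beta$ and $p^\beta-\eta p_0^\beta$. If $0<\theta(\eta)<\infty$, these signs cannot all be constant near $\theta(\eta)$. So a finite $\theta(\eta)$ is a root of a nonzero integer polynomial of degree at most $s$, whose size is polynomial in $L$ and the size of $\eta$. Since $\theta(0)=\delta^{\sup}$, the degree bound follows.

*Computing $\delta^{\sup}$.* By (A), we can choose an integer $\Gamma=2^{\operatorname{poly}(L)}$ that exceeds $\delta^{\sup}$ whenever the latter is finite. If $\Gamma$ is admissible, then $\delta^{\sup}=\infty$. Otherwise, bisection on $[0,\Gamma]$ gives any polynomial number of bits of $\delta^{\sup}$ with polynomially many evaluations of $\varphi$. Fact (B) then gives the minimal polynomial, and (A) gives the precision needed to isolate the root.

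*Deciding maximality.* Let $\delta^*:=\delta^{\sup}<\infty$. By (10) and (A), we can choose $\eta=2^{-\operatorname{poly}(L)}$ so that $\varphi(\delta^*)>0$ implies $\varphi(\delta^*)>\eta$. By (A) again, we can then choose $\gamma=2^{-\operatorname{poly}(L)}$ so that $\theta(\eta)>\delta^*$ implies $\theta(\eta)>\delta^*+\gamma$. Bisection provides a rational $\delta'\in[\delta^*,\delta^*+\gamma]$ of polynomial size.

If $\delta^*$ is inadmissible, then $\varphi(\delta')\ge\varphi(\delta^*)>\eta$. If $\delta^*$ is admissible, then $\varphi(\delta^*)\le0$, and upper semicontinuity gives $\theta(\eta)>\delta^*$. In that case $\delta'<\theta(\eta)$, so $\varphi(\delta')\le\eta$. One evaluation at $\delta'$ thus decides maximality.

The total time is $N\operatorname{poly}(L)$, and (7) completes the proof. □

**Corollary 1.** *For rational data, one can decide in time $n^{s+k}\operatorname{poly}(L)$ whether a feasible point of degeneracy $k$ is necessarily efficient, that is, efficient for every matrix in a given interval $[C-G,C+G]$.*

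*Proof.* Test efficiency for $C$ by linear programming. If it holds, test whether $\varphi(1)\le0$. □

**Remark 1.** The proofs use the cone $K$ only through (4). If $q\ge2$ generators of $K$ are supplied with the input, we may take them as the columns of $H$ and omit $A^2$. The running time is then $q^s\operatorname{poly}(L)$, whatever the degeneracy.

### 3.2 Existence of the maximal tolerance

We now answer the question posed in the conclusion of [9]. Let $E$ be any finite set generating the cone $K$. At a vertex, $E$ may consist of the edge directions.

**Theorem 3.** *If $\delta^{\sup}<\infty$, the following statements are equivalent.*

1. *The maximal tolerance exists.*
2. *Every test direction $d$ attaining the minimum in (9) satisfies $Cd+\delta^{\sup}G|d|=0$.*
3. *No non-negative combination $d$ of at most $s-1$ elements of $E$ satisfies $Cd+\delta^{\sup}G|d|\gneqq0$.*

*Proof.* Write $\delta^*=\delta^{\sup}$. A test direction that solves (2) at $\delta^*$ attains the minimum in (9). Every direction attaining that minimum satisfies $Cd+\delta^*G|d|\ge0$. Hence statements 1 and 2 are equivalent by Theorem 1. Statement 1 implies statement 3 by Lemma 1.

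Suppose that statement 1 fails. Then $\delta^*>0$, and some $d$ solves (2) at $\delta^*$. Put $C'=C+\delta^*G\operatorname{diag}(\operatorname{sgn}d)$, so that $C'd\gneqq0$. Carathéodory's theorem gives

$$C'd=\sum_{h\in E'}\mu_hC'h,$$

where $E'\subseteq E$, all $\mu_h>0$, and the vectors $C'h$, $h\in E'$, are linearly independent.

If $|E'|=s$, then $C'd$ is an interior point of $C'K$. Some $d'\in K$ then has $C'd'>0$ in every component, and hence $Cd'+\delta^*G|d'|>0$. This inequality persists for some $\delta<\delta^*$, which is impossible. Therefore $|E'|\le s-1$. The vector $d''=\sum_{h\in E'}\mu_hh$ satisfies

$$Cd''+\delta^*G|d''|\ge C'd''=C'd\gneqq0,$$

so statement 3 fails. □

For one objective, a finite supremal tolerance is therefore always attained. For two objectives, only single edges need to be inspected.

**Corollary 2.** *Let $s=2$, let $x^*$ be a vertex, and let $\delta^{\sup}<\infty$. The maximal tolerance fails to exist if and only if some edge direction $h$ satisfies $Ch+\delta^{\sup}G|h|\gneqq0$. In particular, it exists whenever $\delta^{\sup}<\delta(h)$ for all edge directions $h$.*

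### 3.3 Optimality of the exponent

The Strong Exponential Time Hypothesis (SETH) [10] states that for every $\varepsilon>0$ there is $\kappa$ such that $\kappa$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. Our reduction uses the standard device of splitting the variables into blocks and listing the assignments of each block; see [12].

**Theorem 4.** *Assume SETH. Fix $\varepsilon>0$, $s\ge1$ and $k\ge0$ with $s+k\ge3$. No algorithm decides in time $O(n^{s+k-\varepsilon})$ whether $\delta^{\sup}<\delta_0$ for a given rational $\delta_0$. The same holds for deciding whether $\delta_0$ is admissible. Both statements hold even if $x^*$ is a vertex of degeneracy $k$, $m=n+k$, all entries of $G$ equal $1$, and all input numbers have $O(\log n)$ bits.*

*Proof.* We may assume $\varepsilon<1$. Fix $\kappa$ and take a $\kappa$-CNF formula with $\nu$ variables and $\mu=O(\nu^\kappa)$ distinct clauses. Split the variables into $t=s+k$ blocks of size at most $\lceil\nu/t\rceil$. A *pattern* is a clause together with an assignment of its variables that satisfies it. Let $\pi\le2^\kappa\mu$ be the number of patterns.

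*Construction.* Introduce a variable $u_{i,a}$ for each block $i$ and each assignment $a$ of that block. Introduce two variables $y_c,y'_c$ for each pattern $c$. Let $V_c$ be the sum of those $u_{i,a}$ for which $a$ contradicts $c$, and define the linear forms

$$U_i=\sum_a u_{i,a},\qquad U=\sum_{i=1}^tU_i,$$

$$\sigma_c=y_c-(U_1-V_c),\qquad\sigma'_c=y'_c-(2U-V_c),\qquad Z=\sum_c(\sigma_c+\sigma'_c).$$

In the variables $x=(u,y,y')\in\mathbb R^n$, maximize the objectives $-(U_i+Z)$, $i\in[s]$, subject to

$$u\ge0,\quad\sigma\ge0,\quad\sigma'\ge0,\quad U_i\le U_1\ \ (s<i\le t).$$

The map $x\mapsto(u,\sigma,\sigma')$ is invertible. Hence there are $n+k$ constraints, and $x^*=0$ is a vertex of degeneracy $k$. The feasible set is $K$ itself. Every nonzero feasible point makes some objective negative, so $x^*$ is efficient. All coefficients are integers of magnitude $O(n)$.

Let $G$ be the all-ones matrix. By (3), $\delta(d)=\max_i(-C_{i\bullet}d)/\|d\|_1$ for nonzero $d\in K$. Thus $\delta^{\sup}=1/\rho$, where $\rho$ is the maximum of $\|d\|_1$ over $Q:=\{d\in K;\ Cd\ge-1\}$.

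*The value of $\rho$.* The set $Q$ lies in the polytope defined by $u,\sigma,\sigma'\ge0$ and $U_i+Z\le1$ for all $i\in[t]$. This polytope is the convex hull of two kinds of points.

In a point of the first kind, $u=0$, one entry of $(\sigma,\sigma')$ equals $1$, and the others vanish. Such a point has $\|x\|_1=1$.

In a point of the second kind, $\sigma=\sigma'=0$, and $u$ is a zero-one vector selecting at most one assignment in each block. Here $0\le V_c\le U$, and

$$|y_c|+|y'_c|=|U_1-V_c|+2U-V_c\le2U+1.$$

If $U<t$, then $\|x\|_1\le t-1+(2t-1)\pi$. If $U=t$, the point belongs to $Q$ and represents a complete truth assignment. In that case $|y_c|+|y'_c|$ equals $2t+1$ when $V_c=0$, and $2t-1$ otherwise. Each satisfied clause has exactly one pattern with $V_c=0$, and an unsatisfied clause has none. By convexity of the norm,

$$\rho=t+(2t-1)\pi+2\mu^*,$$

where $\mu^*$ is the largest number of simultaneously satisfiable clauses.

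*The decision.* Put $\delta_0=1/(t+(2t-1)\pi+2\mu-1)$. If the formula is satisfiable, then $\delta^{\sup}<\delta_0$. Otherwise $\delta^{\sup}>\delta_0$.

We have $n=O(2^{\nu/t})$, and the instance can be written in time $n^2\operatorname{poly}(\nu)$. Since $t-\varepsilon>2$, an algorithm as in the statement would solve $\kappa$-SAT in time $O(2^{(1-\varepsilon/t)\nu})$ for every $\kappa$. This contradicts SETH. □

On these instances, the algorithm of Theorem 2 runs in time $n^{s+k+O(1)}$, with an absolute constant in the exponent.

## 4 Examples

**Example 1.** Maximize $(-x_1,-x_2)$ subject to $x\ge0$, with $x^*=0$ and all entries of $G$ equal to $1$. With $H=I$, we have $f_i(u,\delta)=\delta-u_i$ on the simplex. For $J=S=\{1,2\}$, we obtain $\tau(J,S,1)=\frac12$ and the test direction $(\frac12,\frac12)^T$. This direction minimizes

$$\delta(d)=\frac{\max\{d_1,d_2\}}{d_1+d_2},$$

so $\delta^{\sup}=\frac12$. Both edges have $\delta(h)=1$, and Corollary 2 shows that the tolerance is attained.

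Thus the edges need not determine $\delta^{\sup}$ even in the plane. The equality for $n=2$ stated in Theorem 3 of the report version of [9] does not hold in general, although the upper bound in that theorem is valid.

**Example 2.** Let $n=s\ge2$, with constraints $x\ge0$ and $x^*=0$. Take $C=-\operatorname{diag}(2,1,\dots,1)$. Let $G$ be the cyclic shift $(Gd)_i=d_{i+1}$, where $d_{s+1}=d_1$. System (2) becomes

$$d\ge0,\qquad\delta d_2\ge2d_1,\qquad\delta d_{i+1}\ge d_i\quad(i=2,\dots,s),$$

with at least one of the last $s$ inequalities strict. Any solution is positive in every coordinate, and multiplying these inequalities gives $\delta^s>2$. Conversely, if $\delta^s>2$, then $d_1=1$ and $d_i=2/\delta^{i-1}$ for $2\le i\le s$ define a solution.

The maximal tolerance is therefore $2^{1/s}$, which has degree $s$ by Eisenstein's criterion. So the degree bound in Theorem 2 is sharp. Every solution of (2) uses all $s$ edges, so the support bound in Lemma 2 is also sharp for $k=0$.

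**Example 3.** Examples 1 and 3 of [9] concern a vertex with edge directions $h_1=(1,-3)^T$ and $h_2=(-4,3)^T$. Their data give the following values.

| $C$ | $G$ | $\delta^{\sup}$ | $Ch_1+\delta^{\sup}G\lvert h_1\rvert$ | $Ch_2+\delta^{\sup}G\lvert h_2\rvert$ |
|---|---|---|---|---|
| $\begin{pmatrix}2.5&2\\3.5&0.65\end{pmatrix}$ | $\begin{pmatrix}1&1\\1&1\end{pmatrix}$ | $0.875$ | $(0,\ 5.05)^T$ | $(2.125,\ -5.925)^T$ |
| $\begin{pmatrix}3.5&3.5\\6&7.5\end{pmatrix}$ | $\begin{pmatrix}1&1\\0&1\end{pmatrix}$ | $0.5$ | $(-5,\ -15)^T$ | $(0,\ 0)^T$ |

Corollary 2 explains the different outcomes observed there. In the first row, the edge $h_1$ prevents attainment. In the second row, neither edge does, so the maximal tolerance exists.

## 5 Conclusion

The admissible tolerances of an efficient solution are determined by $O(s\,n^{s+k})$ test directions. A finite supremal tolerance is attained exactly when $Cd+\delta^{\sup}G|d|=0$ for every minimizing test direction $d$. For rational data, both its value and its attainment can be determined in time $n^{s+k}\operatorname{poly}(L)$. This is polynomial for bounded $s+k$, while the orthant decomposition of [9] can still be preferable when $s+k$ is large. Under SETH, our exponent can be lowered by at most an absolute constant. We have not determined the best value of that constant.
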